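# Independent Particles at Optimal Cost in Strongly Mixing Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle filter represents the filtering distribution by random points. Resampling makes these points dependent, and normalizing the weights makes their law inexact. Independent resampling removes, at quadratic cost, only the dependence created at the current time step. In this paper we determine the cost of removing both defects. We consider strongly mixing hidden Markov models with a known mixing constant, accessed only by simulating transitions and evaluating likelihoods. At each time we ask for $M$ particles whose joint law is within $\varepsilon\le1/2$, in total variation, of $M$ independent draws from the true filter. We give an online algorithm which achieves this over $T$ steps with $O(MT\min\{T,\log(1/\varepsilon)\})$ expected calls to the model, the exact case $\varepsilon=0$ included. We then prove that, for $T\ge2$ and $\varepsilon$ below a constant, no algorithm improves on this order in the worst case over the class. Under the same conditions, the optimal cost of a sample at the single time $T$ is of order $M\min\{T,\log(1/\varepsilon)\}^2$.

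## I. Introduction

Let $\{X_k\}_{k\ge1}$ be a hidden Markov chain on a standard Borel space, with transition kernels $F_k(x,{\rm d}x')$. The kernel $F_1$ does not depend on $x$ and is the initial law. The observations $y_k$ are fixed, and $g_k(x)$ denotes the likelihood of $y_k$ in state $x$. We write $x_{a:k}=(x_a,\dots,x_k)$, and $\|\cdot\|_{\rm TV}$ is the total variation distance, with values in $[0,1]$. We want to sample from the filtering distribution
$$\pi_k={\rm Law}(X_k\mid y_{1:k}).$$

The bootstrap particle filter (PF) [1] alternates sampling, weighting and resampling. Its particles share ancestors, so they are dependent. Lamberti, Petetin, Desbouvries and Septier [2] proposed to draw each of $N$ resampled particles from its own set of $N$ candidates. The particles then become independent given the previous population, at the price of $N^2$ simulations per step. They also reweighted the particles by the ratio of the target to the *compound* distribution which resampling produces. A later paper [3] trades part of this conditional independence for a lower cost.

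These works raise the question of what independence really costs. We study its strongest form, in which nothing is conditioned upon except the observations. We call $(X_k^1,\dots,X_k^M)$ an *$\varepsilon$-independent sample at time $k$* if
$$\big\|{\rm Law}(X_k^1,\dots,X_k^M)-\pi_k^{\otimes M}\big\|_{\rm TV}\le\varepsilon. \tag{1}$$
Any test or confidence set designed for $M$ i.i.d. draws then keeps its level up to $\varepsilon$. Samples at different times may be dependent.

We work under the usual strong mixing condition [4], [5].

**Assumption (A).** For a known $\kappa>1$ there are probability measures $\nu_k$ such that, for all $k,x,x'$,
$$\kappa^{-1}\nu_k\le F_k(x,\cdot)\le\kappa\nu_k,\qquad 0<g_k(x)\le\kappa g_k(x')<\infty .$$

A *call* is one draw from $F_k(x,\cdot)$ or one evaluation of $g_k(x)$, for any chosen $k$ and $x$. An algorithm has no other access to the model. In particular it cannot evaluate transition densities. Its *cost* is its expected number of calls. All implicit constants depend only on $\kappa$, and we set
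$$\Lambda=\min\{T,\log(1/\varepsilon)\},\qquad \Lambda=T\ \text{ if }\varepsilon=0 .$$

Our main result is that, under (A), for $T\ge2$ and small enough $\varepsilon$, the optimal worst-case cost of (1) at all times $k\le T$ is of order $MT\Lambda$ (Theorems 1 and 2). Independence therefore costs only a linear number of calls in $M$. Each particle must nevertheless pay a factor $\log(1/\varepsilon)$ per step over long horizons, however large the population is. Exactly independent particles cannot be maintained at a cost per step which is bounded over the class.

Two lines of earlier work are close to this problem. The first is propagation of chaos [4]. Under strong mixing, the argument of Karjalainen, Lee, Singh and Vihola [5] bounds (1) by $O(\sqrt{M/N})$ for $M$ out of $N$ bootstrap particles, uniformly in time. Polynomial dependence on $1/\varepsilon$ is inherent in this approach (section III-A).

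The second is perfect simulation of hidden trajectories [6], [7]. Lee, Doucet and Łatuszyński [7] obtain one exact trajectory of length $n$ in expected time $O(n^2)$, given a lower bound on a regeneration probability. One could restart such a sampler on a window of length $O(\log(M/\varepsilon))$ for each particle and each time. For long horizons the comparison is as follows.

| Method | Calls per step to achieve (1) |
|---|---|
| Subsampled bootstrap PF | $\Omega(M/\varepsilon)$ in the worst case, for large $M$ |
| Subsampled independent resampling [2] | $\Omega(M^2/\varepsilon^2)$ in the worst case, for large $M$ |
| Restarted perfect sampler | $O(M\log^2(M/\varepsilon))$ |
| Algorithm 3 below | $O(M\log(1/\varepsilon))$ |

Section II treats a single time window. Section III shares the computation among time steps and among particles. Section IV gives the lower bound. The proofs are collected in the Appendix.

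## II. Exact sampling viewed as a reweighted compound scheme

We first need an exact sampler for one window. Its cost has the same order as in [7], and we do not claim that order as new. We prove a version which requires no knowledge other than $\kappa$.

### A. Window distributions

For $a\le k$ and a probability measure $\mu$, let
$$\Pi^\mu_{a,k}({\rm d}x_{a:k})\propto\mu({\rm d}x_a)g_a(x_a)\prod_{i=a+1}^kF_i(x_{i-1},{\rm d}x_i)g_i(x_i),$$
and let $\pi^\mu_{a,k}$ be its last marginal. Thus $\pi_k=\pi_{1,k}^{F_1}$. Define $H_{k,k}=g_k$ and $H_{j,k}=g_j\,F_{j+1}H_{j+1,k}$, so that $H_{j,k}(x)$ is the likelihood of $y_{j:k}$ given $X_j=x$. Put
$$K=\kappa^3,\qquad\alpha=1-\kappa^{-2}.$$
We use the following standard consequences of (A).

**Lemma 1.** *Under (A), for all $x,x'$:*

1. *$H_{j,k}(x)\le KH_{j,k}(x')$.*
2. *For $j\le t\le k$, the function $\Gamma=H_{j,k}/H_{j,t}$ satisfies $\Gamma(x)/\Gamma(x')\le1+\kappa^2\alpha^{t-j}$.*
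3. *For $j<k$, the measure $\pi_{j,k}^{\delta_x}$ has a density $p_j(x,\cdot)$ with respect to $\pi_k$ such that $|p_j(x,u)-p_j(x',u)|\le\kappa^4\alpha^{k-j-1}$.*

### B. Coins with unknown probabilities

A $p$-coin gives heads with probability $p$, and its *odds* are $p/(1-p)$. Given a $p$-coin and a $p'$-coin, repeatedly flip one of them, chosen uniformly, until heads appears. The identity of the last coin has odds $p/p'$, and the mean number of flips is $2/(p+p')$. We call this a *race* [8].

We also use a theorem of Huber [9, Theorem 1]. If $C>1$ and $\zeta\in(0,1)$ are known and $Cp\le1-\zeta$, then a $Cp$-coin can be simulated with at most $9.5\,C/\zeta$ flips of a $p$-coin on average.

**Lemma 2.** *Suppose that we can flip a coin with unknown odds $\omega>0$.*

1. *If $\omega\le(1-\zeta)W$ for known $W\ge1$ and $\zeta\in(0,1)$, then an $(\omega/W)$-coin can be simulated with $O(W/\zeta)$ expected flips.*
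2. *If $|\omega-1|\le\delta$ for a known $\delta\in(0,1/4]$, then a variable $\hat\omega\in\{1-2\delta,1+2\delta\}$ with mean $\omega$ can be simulated with $O(\delta^{-2})$ expected flips.*

### C. Reweighting the compound distribution

Let $n=k-a+1$. A *run* is a bootstrap PF on times $a,\dots,k$, with initial law $\mu$, multinomial resampling and $N=\lceil K^2n\rceil$ particles. Let $\eta_j$ be its empirical measure at time $j$, before weighting. Given the past, the particles at time $j$ are i.i.d. from $\mu_j$, where
$$\mu_a=\mu,\qquad\mu_{j+1}=\eta_j(g_jF_{j+1})/\eta_j(g_j). \tag{2}$$
The run returns the estimate $\hat Z=\prod_{j=a}^k\eta_j(g_j)$ of $Z=\mu(H_{a,k})$. It also returns the ancestral trajectory $X$ of one final particle, selected according to its weight.

In a *conditional run* given $x=x_{a:k}$, one particle is set to $x_j$ at each time $j$, and the other $N-1$ are drawn from (2). We write ${\rm E}_x$ for its expectation. The identity underlying particle MCMC [10] states that, for measurable $\phi\ge0$,
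$${\rm E}\big[\hat Z\phi(X,\hat Z)\big]=Z\int\Pi^\mu_{a,k}({\rm d}x)\,{\rm E}_x\big[\phi(x,\hat Z)\big]. \tag{3}$$

For $z>0$ define
$$h(x)={\rm E}_x\Big[\frac z{z+\hat Z}\Big],\qquad h_0={\rm E}\Big[\frac z{z+\hat Z}\Big].$$
Keep $X$ with probability $\hat Z/(z+\hat Z)$. By (3), the compound distribution of a kept trajectory is proportional to $h(x)\Pi^\mu_{a,k}({\rm d}x)$. Its post-resampling weight, in the sense of [2], is thus proportional to $1/h(x)$. One conditional run gives an $h(x)$-coin, and one ordinary run gives an $h_0$-coin. This lets us apply the weight exactly without computing it.

> **Algorithm 1: an exact draw from $\Pi^\mu_{a,k}$**
>
> Let $z$ be the value of $\hat Z$ in a pilot run. Repeat until a trajectory is returned:
>
> **S.** Perform a new run, giving $(X,\hat Z)$.
>
> **R.** Keep $X$ with probability $\hat Z/(z+\hat Z)$.
>
> **W.** If $X$ is kept, return it with probability $h_0/(18h(X))$. For this, apply Lemma 2.1 with $W=18$ and $\zeta=1/2$ to the race between $h_0$ and $h(X)$.

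**Proposition 1.** *Assume (A), and assume that a draw from $\mu$ takes at most one call. Then Algorithm 1 returns an exact draw from $\Pi^\mu_{a,k}$ at cost $O((k-a+1)^2)$.*

### D. Summary

One exact draw on a window of length $L$ costs $O(L^2)$. It remains to obtain from this budget a draw at each of $L$ consecutive times, and to choose $L$ independently of $M$.

## III. A PF with independent particles

### A. Residual dependence in existing algorithms

Take a chain on $\{-1,1\}$ with $g_k\equiv1$, a fair initial state, and ${\rm E}(X_2|X_1)=\rho X_1$, where $0<\rho<1$. Let $\bar X$ be the mean of $N$ independent initial particles. In both the bootstrap PF and the independent resampling PF, the new particles at time 2 are conditionally i.i.d. with mean $\rho\bar X$.

Let $M\to\infty$ with $M/N\to\gamma\in(0,1]$. The conditional central limit theorem gives
$$\frac1{\sqrt M}\sum_{i=1}^MX_2^i=\frac1{\sqrt M}\sum_{i=1}^M(X_2^i-\rho\bar X)+\rho\sqrt M\bar X\ \overset{\mathcal D}{\to}\ \mathcal N(0,1+\rho^2\gamma).$$
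Independent draws would give $\mathcal N(0,1)$. The two limits assign to $[-1,1]$ probabilities which differ by at least $\rho^2\gamma/8$. For large $M$, condition (1) therefore forces $N$ to be at least of order $M/\varepsilon$. This gives the first two lines of the table.

### B. A trajectory with bounded weights

Fix $a$, $\mu$ and a reference state $x^*$. A pair $(X,w)$ is *properly weighted* for $\Pi$ if ${\rm E}[w\phi(X)]={\rm E}[w]\,\Pi(\phi)$ for all bounded measurable $\phi$.

To extend a trajectory from time $t$ to time $k$, we discard its last few states and redraw the end exactly. This is the optimal block sampling move of Doucet, Briers and Sénécal [11]. Its incremental weight is intractable, but by Lemma 1.2 it is nearly constant. Lemma 2.2 then provides an unbiased estimate which is itself nearly constant. Related local corrections appear in perfect sampling from spatial mixing [12], [13].

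> **Algorithm 2: extension of $(x_{a:t},w)$ to time $k>t$, with tolerance $\delta\le1/4$**
>
> Let $d$ be the least integer with $\kappa^2\alpha^d\le\delta$, and set $j=t-d$. If $j<a$, return a fresh draw from $\Pi^\mu_{a,k}$ with weight $w$. Otherwise:
>
> **W.** If $x_j=x^*$, set $\hat\omega=1$. If not, put $\mu'=\frac12(\delta_{x_j}+\delta_{x^*})$ and obtain $\hat\omega$ by applying Lemma 2.2 to the following coin. Draw independent pairs from $\Pi^{\mu'}_{j,k}\otimes\Pi^{\mu'}_{j,t}$ until the two starting points differ. Report heads if the first trajectory starts at $x_j$.
>
> **S.** Keep $x_{a:j}$ and continue it by an independent draw from $\Pi_{j,k}^{\delta_{x_j}}$. Return this trajectory with weight $w\hat\omega$.
>
> All window draws use Algorithm 1.

**Proposition 2.** *Under (A), Algorithm 2 maps a pair properly weighted for $\Pi^\mu_{a,t}$ to a pair properly weighted for $\Pi^\mu_{a,k}$. It multiplies the weight by a factor in $[1-2\delta,1+2\delta]$. For every input its cost is $O(\delta^{-2}(k-t+\log(1/\delta))^2)$.*

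Extending one step at a time would accumulate too many factors. We use instead the binary schedule familiar from dynamic data structures [14]. Consider an *epoch* $k_0\le k<k_0+2^q$, with $0\le k_0-a\le2^q$. A *replica* is constructed as follows.

- At time $k_0$, draw from $\Pi^\mu_{a,k_0}$ and assign weight 1.
- At time $k>k_0$, let $2^{q-s}$ be the largest power of two dividing $k-k_0$. Apply Algorithm 2 to the pair stored at time $t=k-2^{q-s}$, with $\delta=1/(8s^2)$, and store the result.

Short extensions are cheap, so they can afford small tolerances.

**Proposition 3.** *Under (A), a replica provides at every time $k$ of the epoch a pair properly weighted for $\Pi^\mu_{a,k}$, whose weight $w_k$ lies in $[1/2,2]$ almost surely. Its cost over the whole epoch is $O(4^q)$.*

### C. Removing the weights and sharing the past

Since the weights are bounded above, rejection turns independent replicas into i.i.d. draws. Since they are also bounded below, a replica whose uniform variable is at most $1/4$ is accepted at every time of the epoch. So $4M$ replicas suffice on average.

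Starting the window from an arbitrary state would require a lag of order $\log(M/\varepsilon)$. We start all replicas from one ordinary PF instead. Its error has order $M^{-1/2}$, which is the scale that $M$ draws can detect, so forgetting only has to supply the factor $\varepsilon$. The passage to product measures below follows an idea used in [5].

**Proposition 4.** *Assume (A), and let $j_0\le a<k$. Start a bootstrap PF at time $j_0$ from $F_{j_0}(x^*,\cdot)$, with $N_j$ particles at time $j$. Then*
$${\rm E}\big\|(\pi_{a,k}^{\eta_a})^{\otimes M}-\pi_k^{\otimes M}\big\|_{\rm TV}\le\kappa^7\sqrt M\Big(\alpha^{k-j_0-1}\mathbf 1_{j_0>1}+\sum_{j=j_0}^a\frac{\alpha^{k-j-1}}{\sqrt{N_j}}\Big). \tag{4}$$

Let $L$ be the least power of two with $\kappa^9\alpha^{L-1}\le\varepsilon$, and let $L=\infty$ if $\varepsilon=0$. Epochs begin at $k_0=1,2,4,\dots,L,2L,3L,\dots$ and have length $\min(k_0,L)$.

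> **Algorithm 3: a PF with $\varepsilon$-independent particles**
>
> Draw $x^*\sim F_1$. Maintain a bootstrap PF with $M$ particles, started at time 1, with empirical measures $\eta_j$.
>
> *At the beginning $k_0$ of each epoch:*
>
> 1. If $k_0\le L$, set $(a,\mu)=(1,F_1)$. Otherwise set $a=k_0-L$ and $\mu=\eta_a$.
> 2. Draw uniform variables $U^1,U^2,\dots$ on $[0,1]$ until $M$ of them are at most $1/4$. Start an independent replica for each variable drawn.
>
> *At each time $k$ of the epoch:*
>
> **S., W.** Compute the pair of each replica $i$, with weight $w_k^i$.
>
> **R.** Output the final states of the first $M$ replicas for which $2U^i\le w_k^i$.

The output at time $k$ uses only $y_{1:k}$, and the horizon need not be known.

**Theorem 1.** *Assume (A). Let $M,T\ge1$ and $0\le\varepsilon\le1/2$.*

1. *Algorithm 3 outputs an $\varepsilon$-independent sample of size $M$ at every time. Its cost up to time $T$ is $O(MT\Lambda)$.*
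2. *An $\varepsilon$-independent sample of size $M$ at the single time $T$ can be obtained at cost $O(M\Lambda^2)$.*

### D. Summary

The distant past is shared by all particles, while the recent past is simulated separately for each of them. Within a replica, the work is shared by all times of an epoch. For $\varepsilon=0$ we obtain exact i.i.d. samples from each of $\pi_1,\dots,\pi_T$ at total cost $O(MT^2)$. By the next section, sampling $\pi_T$ alone already requires this order in the worst case.

## IV. Can the cost be reduced?

Let $\mathcal M_\kappa$ be the class of models on $[0,1)$ which satisfy (A) with every $\nu_k$ equal to Lebesgue measure. We allow arbitrary randomized adaptive algorithms. They may work offline, make calls at any points, and output points which were never simulated.

**Theorem 2.** *For every $\kappa>1$ there are $c,\varepsilon_0>0$ such that the following holds for $M\ge1$, $T\ge2$ and $0\le\varepsilon\le\varepsilon_0$.*

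1. *If an algorithm achieves (1) at all times $k\le T$ for every model in $\mathcal M_\kappa$, then the supremum of its cost over $\mathcal M_\kappa$ is at least $cMT\Lambda$.*
2. *If (1) is required only at time $T$, that supremum is at least $cM\Lambda^2$.*

The proof uses blocks of depth $B$, of order $\Lambda$. A hidden sign at the start of a block affects each of the next $B$ likelihoods by a small amount of order $\theta$. The posterior therefore favors one sign by about $\theta B$. On the other hand, $m$ simulations below an ancestor allow a preference of only about $\theta\sqrt m$. This suggests that each ancestor needs about $B^2$ simulations.

An algorithm could try to save work by giving many outputs the same ancestor. The main step is to show that this inflates the variance of the sample in a way that a bounded test detects, uniformly in $M$. The construction is related to broadcasting on trees [15]. It uses the fact that external fields cannot increase correlations on a tree [16], and the tree case of Lebowitz's inequality [17]. We prove both in the form needed.

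## V. Conclusion

For strongly mixing models accessed by simulation, $M$ particles which are jointly $\varepsilon$-close to independent draws from the filter have worst-case cost $\Theta(M\log(1/\varepsilon))$ per step, for small $\varepsilon$ and long horizons. Exact independence over $T$ steps costs $\Theta(MT^2)$ in total.

These results concern orders of magnitude. The constants of Algorithm 3 are large, its cost is averaged over time and over its randomness, and we have not tested it numerically. Assumption (A) excludes the Gaussian examples of [2]. The lower bound uses irregular transition densities, and it does not address smooth models or algorithms which can evaluate those densities.

## Appendix

Whether a subroutine is invoked is always decided before it is run. We may therefore multiply the expected number of invocations by a uniform bound on the conditional cost of each.

### Proof of Lemma 1

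For $\psi\ge0$, (A) gives $F_i\psi(x)\le\kappa^2F_i\psi(x')$. Part 1 follows.

Under $\Pi_{j,k}^\mu$ the states form a Markov chain with kernels
$$P_i(x,{\rm d}u)=F_i(x,{\rm d}u)H_{i,k}(u)/F_iH_{i,k}(x).$$
If $\bar\nu_i$ is the probability measure proportional to $H_{i,k}\nu_i$, then $\kappa^{-2}\bar\nu_i\le P_i(x,\cdot)\le\kappa^2\bar\nu_i$. Hence each $P_i$ contracts the oscillation of a function by the factor $\alpha$.

For part 2, use these kernels with horizon $t$. Then $\Gamma=P_{j+1}\cdots P_t\psi$, where $\psi=H_{t,k}/g_t$ satisfies $\sup\psi\le\kappa^2\inf\psi$. Thus ${\rm osc}\,\Gamma\le\kappa^2\alpha^{t-j}\inf\psi$, while $\Gamma\ge\inf\psi$.

For part 3, use horizon $k$. Since $\pi_k\ge\kappa^{-2}\bar\nu_k$, the kernel $P_k$ has a jointly measurable density $p_{k-1}\in[0,\kappa^4]$ with respect to $\pi_k$. Take $p_j(\cdot,u)=P_{j+1}\cdots P_{k-1}p_{k-1}(\cdot,u)$. ∎

### Proof of Lemma 2

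For part 1, discard each head with probability $1-1/W$ and flip again. With at most $W$ expected flips this gives a $p$-coin with odds $\omega/W$, and $2p\le1-\zeta/2$. As in [9], write
$$\frac\omega W=\frac p{1-p}=\sum_{m\ge1}2^{-m}(2p)^m .$$
Draw $m$ with probability $2^{-m}$, simulate $m$ independent $2p$-coins by Huber's theorem, and report heads if all are heads.

For part 2, apply part 1 with $W=1+2\delta$ and $\zeta=\delta/2$. This gives a $(1-\omega/W)$-coin with $O(1/\delta)$ expected flips. Multiplying its probability by $W/(4\delta)$ gives $(W-\omega)/(4\delta)\le3/4$. Huber's theorem produces a Bernoulli variable $\xi$ with this mean from $O(1/\delta)$ such coins on average. Set $\hat\omega=W-4\delta\xi$. ∎

### Proof of Proposition 1

By (2), $\mu_{j+1}(H_{j+1,k})=\eta_j(H_{j,k})/\eta_j(g_j)$. Therefore
$$\hat Z/Z=\prod_{j=a}^kR_j,\qquad R_j=\eta_j(H_{j,k})/\mu_j(H_{j,k}).$$
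In an ordinary run, $R_j$ is conditionally an average of $N$ i.i.d. variables in $[1/K,K]$ with mean 1. Its conditional variance is at most $K/N$. Since $1/R=2-R+(R-1)^2/R$, the conditional mean of $1/R_j$ is at most $1+K^2/N$. In a conditional run, the conditional mean of $R_j$ is at most $1+K/N$. Hence
$${\rm E}\hat Z=Z,\qquad{\rm E}[Z/\hat Z]\le e,\qquad{\rm E}_x\hat Z\le eZ. \tag{5}$$

Fix $z$. Jensen's inequality and (5) give
$$h(x)\ge\frac z{z+eZ},\qquad\frac z{z+Z}\le h_0\le\min\Big(1,\frac{ez}Z\Big).$$
Thus $h_0/h(x)\le1+e^2<9$, so Lemma 2.1 applies in step W.

By (3), one trial returns a trajectory in a set $A$ with probability
$$\frac Zz\int_Ah(x)\frac{h_0}{18h(x)}\Pi^\mu_{a,k}({\rm d}x)=\frac{Zh_0}{18z}\,\Pi^\mu_{a,k}(A).$$
The output is therefore exact for every $z$, and the mean number of trials is at most $18(1+z/Z)$. Each trial takes $O(1/h_0)=O(1+Z/z)$ runs on average. The mean number of runs given $z$ is thus $O(2+z/Z+Z/z)$, whose expectation is $O(1)$ by (5). Each run takes $O(Nn)=O(n^2)$ calls. ∎

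### Proof of Proposition 2

If $j<a$, the fresh trajectory is independent of $w$ and has length at most $k-t+d$. All claims follow.

Let $j\ge a$, and put $\Gamma=H_{j,k}/H_{j,t}$. The odds of the coin in step W are
$$\omega=\frac{H_{j,k}(x_j)H_{j,t}(x^*)}{H_{j,k}(x^*)H_{j,t}(x_j)}=\frac{\Gamma(x_j)}{\Gamma(x^*)}.$$
Lemma 1.2 gives $|\omega-1|\le\delta$. By Lemma 1.1, the two starting points differ with probability at least $1/(1+K)$. So one flip costs $O((k-t+d)^2)$, and Lemma 2.2 gives the bounds on the cost and on $\hat\omega$.

Under $\Pi^\mu_{a,t}$, the law of $x_{a:j}$ is proportional to
$$\mu({\rm d}x_a)\prod_{i=a}^{j-1}g_i(x_i)F_{i+1}(x_i,{\rm d}x_{i+1})\ H_{j,t}(x_j).$$
Given the input, $\hat\omega$ has mean $\Gamma(x_j)/\Gamma(x^*)$. Multiplication by this mean replaces $H_{j,t}$ by $H_{j,k}$ up to a constant, and yields the law of $x_{a:j}$ under $\Pi^\mu_{a,k}$. Step S draws the remaining states from their exact conditional law, conditionally independently of the weight. ∎

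### Proof of Proposition 3

Proper weighting follows from Proposition 2 by induction.

Passing from $k$ to $t$ removes the lowest nonzero binary digit of $k-k_0$. Thus $w_k$ contains at most one factor for each $s\in\{1,\dots,q\}$, and that factor is within $1/(4s^2)$ of 1. Since $\sum_s1/(4s^2)<1/2$, we have $1/2\le w_k\le e^{1/2}<2$.

The first draw costs $O(4^q)$. There are $2^{s-1}$ extensions with index $s$, so the remaining cost is of order at most
$$\sum_{s=1}^q2^{s}s^4\big(2^{q-s}+\log(8s^2)\big)^2=O\Big(4^q\sum_{s\ge1}s^62^{-s}\Big)=O(4^q).\qquad∎$$

### Proof of Proposition 4

Fix $u$, and write $H=H_{j,k}$ and $p=p_j(\cdot,u)$. For any $\mu$, the density of $\pi^\mu_{j,k}$ with respect to $\pi_k$ at $u$ is $\mu(Hp)/\mu(H)$.

Put $\bar p=\mu_j(Hp)/\mu_j(H)$. Replacing $\mu_j$ by $\eta_j$ changes the density by $\eta_j(H(p-\bar p))/\eta_j(H)$. The numerator is conditionally an average of $N_j$ centered i.i.d. variables. By Lemma 1, the change has $L^2$ norm at most $\kappa^7\alpha^{k-j-1}/\sqrt{N_j}$.

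These changes telescope, because $\pi^{\eta_j}_{j,k}=\pi^{\mu_{j+1}}_{j+1,k}$. If $j_0=1$, the initial density is 1. Otherwise, for $\pi_k$-almost every $u$, both the initial density and the constant 1 are averages of $p_{j_0}(\cdot,u)$. They then differ by at most $\kappa^4\alpha^{k-j_0-1}$.

Minkowski's inequality and integration in $u$ show that $\big(M\,{\rm E}\chi^2(\pi^{\eta_a}_{a,k}\|\pi_k)\big)^{1/2}$ is at most the right side of (4). Finally, Pinsker's inequality gives, for any probability measure $P$,
$$\|P^{\otimes M}-\pi_k^{\otimes M}\|_{\rm TV}^2\le M\,{\rm KL}(P\|\pi_k)\le M\chi^2(P\|\pi_k).$$
Jensen's inequality concludes the proof. ∎

### Proof of Theorem 1

*Part 1.* Fix $k$, and condition on $x^*$ and the background PF. Extend the replicas and their uniform variables to an infinite i.i.d. sequence. By Proposition 3, the accepted final states are i.i.d. from $\pi^\mu_{a,k}$. Every replica with $U^i\le1/4$ is accepted, so the first $M$ acceptances occur among those actually simulated.

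The conditional law of the output is therefore $(\pi^\mu_{a,k})^{\otimes M}$. If $k_0\le L$, this is $\pi_k^{\otimes M}$. Otherwise $k-a\ge L$. Convexity and (4), with $j_0=1$ and $N_j=M$, then bound (1) by $\kappa^9\alpha^{L-1}\le\varepsilon$.

The number of replicas has mean $4M$ and is independent of their evolution. An epoch of length $\lambda$ thus costs $O(M\lambda^2)$. The epochs which begin by time $T$ have length at most $\min(T,L)$ each, and at most $2T$ in total. The background PF costs $O(MT)$. Since $L=O(\log(1/\varepsilon))$, the claim follows.

*Part 2.* Take $L=\lceil C\log(1/\varepsilon)\rceil$ with $C=C(\kappa)$ large. If $T\le L$, use Algorithm 1 independently $M$ times on the whole trajectory. Otherwise set
$$a=T-L,\qquad j_0=\max\{1,a-\lceil\log M/\log(1/\alpha)\rceil\},\qquad N_j=\lceil M\alpha^{a-j}\rceil .$$
This background PF costs $O(M)$. The right side of (4) at $k=T$ is $O(\alpha^L)$, hence at most $\varepsilon$. Conclude by drawing $M$ times from $\Pi^{\eta_a}_{a,T}$ with Algorithm 1. ∎

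### Proof of Theorem 2

Fix $\rho\in(0,1/2]$ with $(1-\rho)^{-3}\le\kappa$, and set $\varepsilon_0=\rho^6/3072$. Let $B\le T-1$ be the largest integer such that
$$\varepsilon\le\rho r^5/3072,\qquad\text{where }r=\rho^B. \tag{6}$$
Then $B\ge1$, and $B$ is at least a constant multiple of $\Lambda$. Put
$$\vartheta=\frac{r^4}{96B},\qquad\theta=\frac\vartheta{\sqrt M},\qquad\theta_\ell=\theta\rho^{-\ell}\le\rho\quad(1\le\ell\le B).$$

#### The models

Partition the last time steps into $\lfloor T/(B+1)\rfloor$ blocks, the last of which ends at $T$. The times in a block have *levels* $0,\dots,B$. Any remaining initial times have level 0.

Cut $[0,1)$ into $8n$ equal cells. Independently for each time, assign to the cells triples $(\tau,\sigma,b)\in\{-1,1\}^3$, uniformly among the assignments which use every triple $n$ times. A point carries the triple of its cell, and its likelihood is $1+\rho b$.

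The transition density into level 0 is 1. The density into level $\ell\ge1$ is
$$(1+\rho\tau\tau')(1+\rho\sigma\sigma')(1+\theta_\ell\tau'b'), \tag{7}$$
where primes refer to the new point. For $\ell=1$, replace $\sigma$ by $\tau$ in (7). Every assignment gives a model in $\mathcal M_\kappa$.

The sign $\tau_0$ at level 0 thus starts two conditionally independent chains. At each step, each chain copies its value with probability $\rho$ and otherwise draws a fair sign. Only the $\tau$-chain affects the likelihoods.

Fix a block, and let $S$ be the sum of the signs $\sigma$ of the $M$ outputs at its last time. For an exact i.i.d. sample, this is a sum $S^*$ of independent signs with mean $\beta/\sqrt M$, where
$$\beta=r\sqrt M\,\frac{{\rm E}\big[\tau_0\prod_{\ell=1}^B(1+\rho\theta_\ell\tau_\ell)\big]}{{\rm E}\big[\prod_{\ell=1}^B(1+\rho\theta_\ell\tau_\ell)\big]} .$$
Here the expectations are under the prior chain, all of whose product moments are nonnegative.

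Let $\Sigma=\rho\sum_\ell\theta_\ell\le\theta/r\le1/2$. Expanding the products shows that the numerator lies in $[\rho\theta B,e^\Sigma-1]$ and the denominator in $[1,e^\Sigma]$. Hence
$$\rho r\vartheta B/2\le\beta\le2\vartheta. \tag{8}$$
The law of $S^*$ does not depend on the assignment. After averaging over assignments, (1) therefore implies
$$\|{\rm Law}(S)-{\rm Law}(S^*)\|_{\rm TV}\le\varepsilon. \tag{9}$$

#### The limit of small cells

Let $C_*$ be the supremum of the cost, which we may assume finite. A *node* is a pair (time, point) which is an argument of a call, a result of a call, or an output. Define a limiting experiment as follows.

- A simulated node has a fresh uniform position. Its triple has probabilities (7) divided by 8, or is uniform at level 0.
- A new node named by the algorithm has an independent uniform triple.

We claim that the averaged finite experiment converges to this one as $n\to\infty$. Suppose that fewer than $J$ nodes exist and that their triples are given. The assignment is still uniform on untouched cells, subject to the remaining counts. A simulated node has the stated law for its triple. Given that triple, it falls in an untouched cell with probability $1-O(J/n)$ and is then uniform on those cells. A named node in an untouched cell has a triple within $O(J/n)$ of uniform. Finally, in the limiting experiment, the probability that two of the first $J$ nodes share a cell tends to zero.

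For each $J$, the history up to the $J$th node, triples included, thus converges in total variation. The expected number of nodes is at most $2C_*+MT$ for every $n$, so the whole history converges too. In the limit, (9) still holds, and the cost is at most $C_*$ by Fatou's lemma.

From now on we work in the limiting experiment and reveal the sign $b$ of each node at its creation. Let $Q$ be the expected number of simulations within the fixed block. We shall prove
$$Q\ge(\rho/64)^2MB^2. \tag{10}$$
We may assume $Q\le MB^2$.

#### Information about the ancestors

The nodes of the block form a forest. The algorithm's choices depend only on what it has seen and on its own randomness. At any stage, the conditional law of the signs $\tau$ given these data is therefore proportional to
$$\prod_{\rm edges}(1+\rho\tau\tau')\prod_{\text{simulated nodes of level }\ell\ge1}(1+\theta_\ell\tau b).$$
Different trees are conditionally independent. For a node $v$ of level 0, let $m_v$ be the conditional mean of $\tau_v$.

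Along a path descending from $v$, the signs conditionally form a Markov chain. Its transitions are proportional to $(1+\rho\tau\tau')(1+u\tau')$, where $u\in(-1,1)$ summarizes the data at and below the child. The conditional mean of $\tau'$ is affine in $\tau$, with slope
$$\rho(1-u^2)/(1-\rho^2u^2)\in[0,\rho].$$
Consequently a descendant at level $\ell$ satisfies $|{\rm Cov}(\tau_v,\tau')|\le\rho^\ell$. This includes a node which is about to be simulated.

Observing its sign $b'$ changes $m_v$ by a martingale increment of conditional variance
$$\frac{{\rm Cov}(\tau_v,b')^2}{{\rm var}(b')}\le\frac{\theta_\ell^2\rho^{2\ell}}{1-\theta_\ell^2}\le\frac43\theta^2 .$$
No other operation changes $m_v$, and it starts at zero. Let $\mathcal F$ denote the final data, and put $|m|^2=\sum_vm_v^2$ at termination. Summing the increments and using Fatou's lemma, we get
$$I:=({\rm E}|m|^2)^{1/2}\le\sqrt{4/3}\,\vartheta\sqrt{Q/M}\le r^4/48. \tag{11}$$

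Let $M_v$ be the number of outputs at the end of the block which descend from $v$, counted with multiplicity. Define $S^0$ like $S$, on the same forest, but start the $\sigma$-chains from independent fair signs instead of the $\tau_v$. Given $\mathcal F$, the variable $S^0$ is symmetric.

The randomness of the $\sigma$-transitions has never been observed. Pinsker's inequality for the independent signs $\tau_v$ therefore gives
$$\|{\rm Law}(S|\mathcal F)-{\rm Law}(S^0|\mathcal F)\|_{\rm TV}\le|m|. \tag{12}$$
We can also couple each $\tau_v$ with a fair sign so that they differ with probability $|m_v|/2$, and use the same copy decisions and fresh signs in both systems. A difference reaches a given output with probability $r$. Under this coupling,
$${\rm E}\big[|S-S^0|\,\big|\,\mathcal F\big]\le r\sum_vM_v|m_v|. \tag{13}$$

#### Shared ancestors are detectable

Consider the signs which define $S^0$, given $\mathcal F$. Their correlation is $\rho^{\rm distance}$ within a tree and zero between trees. Hence
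$$V:=\frac{{\rm E}[(S^0)^2|\mathcal F]}M\ge1+D,\qquad D:=\frac{r^2}M\sum_vM_v(M_v-1).$$

Write each sign as the sign at the top of its tree times independent edge signs of mean $\rho$. A product of four signs has mean zero unless every tree contains an even number of them. In that case, a pairing of minimal total distance has edge-disjoint paths, so the mean is the product of the two pair correlations. All pair correlations are nonnegative, and summation gives ${\rm E}[(S^0)^4|\mathcal F]\le3M^2V^2$.

The variable $Y=(S^0)^2\min(V,2)/(MV)$ is at most $(S^0)^2/M$. It has conditional mean $\min(V,2)$ and conditional second moment at most 12. For $A>0$ we have $\min(Y,A)\ge Y-Y^2/(4A)$. Therefore
$${\rm E}\min\{(S^0)^2/M,A\}\ge1+{\rm E}\min(1,D)-3/A.$$
By (9) and (12), the left side is at most
$${\rm E}(S^*)^2/M+A(\varepsilon+I)\le1+\beta^2+A(\varepsilon+I).$$
Take $A=12/r^2$. By (6), (8) and (11), each of $3/A$, $\beta^2$, $A\varepsilon$ and $AI$ is at most $r^2/4$. We conclude that
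$${\rm E}\min(1,D)\le r^2. \tag{14}$$

#### The required mean

By the Cauchy–Schwarz inequality and $\sum_vM_v\le M$, the right side of (13) is at most $\sqrt M\,|m|\sqrt{r^2+D}$. The sine function is odd, bounded by 1 and 1-Lipschitz. So (12), (13) and the symmetry of $S^0$ give
$$\big|{\rm E}[\sin(S/\sqrt M)|\mathcal F]\big|\le2|m|\sqrt{\min(1,r^2+D)}.$$
A second application of Cauchy–Schwarz, with (11) and (14), yields
$${\rm E}\sin(S/\sqrt M)\le2\sqrt2\,rI\le4r\vartheta\sqrt{Q/M}. \tag{15}$$

On the other hand, with $x=M^{-1/2}$,
$${\rm E}\,e^{\mathrm ixS^*}=(\cos x+\mathrm i\beta x\sin x)^M.$$
The modulus is at least $(1-1/(2M))^M\ge1/2$. The argument is $M\arctan(\beta x\tan x)$. It lies in $[\pi\beta/4,2\beta]$, because $x\le\tan x\le2x$ and $\beta\le1/2$. Hence ${\rm E}\sin(S^*/\sqrt M)\ge\beta/4$.

By (6) and (8), $\varepsilon\le\beta/16$. Thus (9) gives
$${\rm E}\sin(S/\sqrt M)\ge\beta/4-2\varepsilon\ge\beta/8\ge\rho r\vartheta B/16.$$
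Comparison with (15) proves (10).

Applying (10) to the last block proves part 2. Summing it over all blocks, of which there are at least $T/(4B)$, proves part 1. ∎
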